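# Nearsightedness in invariant random-matrix models: A sharp bound and the soft edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two unitary-invariant ensembles, of arbitrary sizes and with arbitrary confinement, whose densities of states coincide on an interval $(-R,R)$. We prove that the joint laws of their eigenvalues in $[-r,r]$ differ by at most $Cr/R$ in total variation. The constant is absolute, and the order $r/R$ is optimal over the class of all ensembles. The bound persists for scaling limits whose density has no atom of mass one or more. In particular, the Airy law for the density on a window of half-width $R$ fixes the soft-edge correlations on $[-r,r]$ to within $Cr/R$.

## I. Introduction

A Hermitian $N\times N$ matrix with distribution proportional to $\exp\{-\mathrm{Tr}\,V[\mathbf H]\}$ has eigenvalue law

$$\frac1{Z_N}\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^N dw(x_i),\tag{1}$$

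with $dw=e^{-V}dx$. We call an *ensemble* any law (1) in which the measure $w$ has finite moments and more than $N$ support points. This class is closed under shifts and rescalings. Let $P_n$ be the orthonormal polynomials of $w$, let $K(x,y)=\sum_{n<N}P_n(x)P_n(y)$, and put

$$d\rho=K(x,x)\,dw,\qquad c(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}.\tag{2}$$

Then $\rho$ is the density of states, and the correlation functions with respect to $\rho$ are $\det[c(x_i,x_j)]$.

At the soft edge of the Gaussian unitary ensemble (GUE), the scaled kernel and density tend locally uniformly to [1]

$$K_{\rm GUE}(s,s')=\frac{\mathrm{Ai}(s)\mathrm{Ai}'(s')-\mathrm{Ai}(s')\mathrm{Ai}'(s)}{s-s'},\qquad \nu_{\rm GUE}(s)=K_{\rm GUE}(s,s).\tag{3}$$

Bowick and Brézin [2] found that $\nu_{\rm GUE}$ is universal. Kanzieper and Freilikher [3] took up the correlations as a separate problem. They obtained $K_{\rm GUE}$ for quartic and sextic confinement, fixing its amplitude by fitting the density on a window that reaches into the bulk. Edge universality has since been proved for wide classes of smooth potentials [4].

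The closest earlier results relate a kernel to its diagonal. Lubinsky's inequality [5] does so for two ordered weights $w_1\le w_2$. Universality is equivalent to ratio asymptotics of the diagonal in the bulk of a positive continuous weight [6], and at a soft edge under hypotheses on the equilibrium measures [7]. Other criteria use the local behavior of a fixed weight [8] or the loop equations [9]. At fixed $N$, the density on the *whole* line determines the ensemble by the Hohenberg–Kohn argument [10].

The fitting window of Ref. [3] suggests a different question. *If the density of states is known only on a finite window, and nothing is known about the potential or the matrix size, how accurately are the correlations inside that window determined?* We borrow Kohn's word "nearsightedness" [11] for the answer.

To include scaling limits, call $(\rho,c)$ a *local limit* on $(-R,R)$ if the following hold for some sequence of ensembles:

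- $\rho_n\to\rho$ vaguely on $(-R,R)$, where $\rho$ is locally finite and has no atom of mass $\ge1$;
- $c_n\to c$ locally uniformly on $(-R,R)^2$.

Section II shows that the first condition implies the second along a subsequence. The ensembles then converge in distribution on $(-R,R)$ to the determinantal process $(\rho,c)$, by dominated convergence in the Fredholm series. Every single ensemble is a local limit, since each point is unoccupied with positive probability.

**Theorem.** *There is an absolute constant $C$ with the following property. Let $(\rho,c_1)$ and $(\rho,c_2)$ be local limits on $(-R,R)$ with the same density, and let $J=[-r,r]$ with $0<r\le R/16$. Then*

$$\Big(\iint_{J\times J}(c_1-c_2)^2\,d\rho\,d\rho\Big)^{1/2}\le C\,\frac rR,\tag{4}$$

*and the laws $\mathbb P_1^J,\mathbb P_2^J$ of the eigenvalue configurations in $J$ satisfy*

$$d_{\rm TV}(\mathbb P_1^J,\mathbb P_2^J)\le C\,\frac rR.\tag{5}$$

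Neither bound depends on the number of eigenvalues in $J$. When $\rho$ is absolutely continuous, the left side of Eq. (4) is the $L^2$ distance between the usual two-point kernels.

Our treatment uses the orthogonal polynomials together with their Cauchy transforms, as in Ref. [12], but needs no asymptotics for them. In Secs. II–V we rescale so that $R=4$ and $r\le1/4$, and we write

$$\Omega=\{|z|<3\},\quad I=(-1,1),\quad \eta(z)=(1-z^2)^{10},\quad [\mathbf u,\mathbf v]=u_1v_2-u_2v_1.$$

The letter $C$ denotes absolute constants. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $f_x$ abbreviates $f(x)$.

## II. Arbitrary confinement

### A. Exact relations

For one ensemble, with recursion coefficient $a_N$, set

$$\mathbf p=(P_N,a_NP_{N-1}),\qquad \mathbf q(z)=\int\frac{\mathbf p(x)\,dw}{z-x},\qquad G(z)=\int\frac{d\rho}{z-x}.$$

The Christoffel–Darboux formula reads $K(z,\zeta)=[\mathbf p(z),\mathbf p(\zeta)]/(z-\zeta)$. It gives $[\mathbf p,\mathbf q]=1$ and

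$$[\mathbf p',\mathbf q]=\int\frac{K(z,x)}{z-x}\,dw=G.$$

The last equality holds because $(P_n(z)-P_n(x))/(z-x)$ is orthogonal to $P_n$.

Put $\kappa(z)=K(z,\bar z)^{1/2}$, and for real $x$ define

$$\mathbf e(x)=\frac{\mathbf p(x)}{\kappa(x)},\qquad k_z(x)=\frac{[\mathbf p(z),\mathbf e(x)]}{z-x},\qquad l_z(x)=\frac{[\mathbf e(x),\mathbf q(z)]}{z-x}.$$

The operator $\mathsf K$ with kernel $c$ is an orthogonal projection in $L^2(\rho)$, and its range contains $k_z$. Partial fractions show that $l_z=(1-\mathsf K)\{1/((z-x)\kappa)\}$, and then that

$$\int k_zk_\zeta\,d\rho=K(z,\zeta),\qquad \int l_zl_\zeta\,d\rho=L(z,\zeta):=\frac{[\mathbf q(\zeta),\mathbf q(z)]}{z-\zeta}.$$

Let $\lambda(z)=L(z,\bar z)^{1/2}$ and $h=[\bar{\mathbf p},\mathbf q]$. Thus $|K(z,\zeta)|\le\kappa(z)\kappa(\zeta)$ and $|L(z,\zeta)|\le\lambda(z)\lambda(\zeta)$. Expansion in the basis $\mathbf p,\mathbf q$ gives

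$$\bar{\mathbf p}=h\mathbf p+2i(\Im z)\kappa^2\mathbf q,\qquad \bar{\mathbf q}=2i(\Im z)\lambda^2\mathbf p+\bar h\mathbf q,\tag{6a}$$

$$\mathbf p'=G\mathbf p-K(z,z)\mathbf q,\qquad \mathbf q'=-L(z,z)\mathbf p-G\mathbf q,\tag{6b}$$

$$|h|^2+4(\Im z)^2\kappa^2\lambda^2=1.\tag{6c}$$

The system (6b) takes the place of the differential equations of Ref. [3].

Call $F$ *admissible* if $F/\eta$ is meromorphic near the closed unit disc, with poles only at nonreal interior points. On the real line we set $F=0$ outside $I$. Let $\Gamma$ be the unit circle together with small clockwise circles around the poles, and write

$$m_F[\Phi]=\frac1{2\pi i}\int_\Gamma F(\zeta)\Phi(\zeta)\,d\zeta.$$

Cauchy's formula gives $F(x)=m_F[1/(\zeta-x)]$ for all real $x$. Hence

$$\int\frac{F\mathbf e}{\kappa}\,d\rho=m_F[\mathbf q],\qquad (1-\mathsf K)\frac F\kappa=m_F[l_\zeta],\qquad \int\frac{F\,l_z}{\kappa}\,d\rho=m_F[L(z,\cdot)].\tag{7}$$

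The middle identity holds at every point of $I$.

All these relations survive in $\Omega$ under the change

$$\mathbf p\to e^{Q}A\mathbf p,\qquad \mathbf q\to e^{-Q}A\mathbf q,\qquad G\to G+Q',$$

where $A\in SL_2(\mathbb R)$ and $Q$ is holomorphic in $\Omega$ and real on the real axis. The vector $\mathbf e$ becomes $A\mathbf e$, while $c$ and $\rho$ are unchanged.

Fix a continuous $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-3,3]$ and compactly supported in $(-4,4)$. Choose $Q$ and $A$ so that

$$G(z)=\int\frac{\chi\,d\rho}{z-x},\qquad \mathbf p(i)=(1,-i).$$

Now $G$ and $U(z)=\int\chi\log|z-x|\,d\rho$ depend only on the density in the window.

### B. Estimates

Bracketing the first of Eqs. (6a) with $\mathbf p(\zeta)$ yields

$$|[\mathbf p(\zeta),\mathbf q(z)]|\le\frac{6\,\kappa(\zeta)}{|\Im z|\,\kappa(z)},\qquad z,\zeta\in\Omega.\tag{8}$$

Bracketing Eqs. (6a) with the real vector $\mathbf e$ yields

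$$|\Im z|\,\kappa^2\,|[\mathbf q,\mathbf e]|\le|[\mathbf p,\mathbf e]|,\qquad |\Im z|\,\lambda^2\,|[\mathbf p,\mathbf e]|\le|[\mathbf q,\mathbf e]|.$$

By Eq. (6b), therefore, $|\partial_zk_z-Gk_z|\le2|k_z|/|\Im z|$ and $|\partial_zl_z+Gl_z|\le2|l_z|/|\Im z|$. If $z,\zeta\in\Omega$ lie in the upper half-plane at hyperbolic distance $d$, integration along the geodesic gives

$$|k_\zeta(x)|\le e^{2d+U(\zeta)-U(z)}|k_z(x)|,\qquad |l_\zeta(x)|\le e^{2d-U(\zeta)+U(z)}|l_z(x)|.\tag{9}$$

The norms $\kappa$ and $\lambda$ obey the same respective bounds. Equation (6b) also gives $|\partial_z\log[\mathbf p,\bar{\mathbf p}]-G|\le1/(2\Im z)$, whence

$$\partial_y\log\kappa(x+iy)\le|G(x+iy)|,\qquad y>0.\tag{10}$$

Finally, define

$$\vartheta(x,y)=\frac{(\Im z)^2(x-y)^2}{|z-x|^2|z-y|^2}\le1,\quad \nu=(\Im z)^2\big(\kappa^2|l_z|^2+\lambda^2|k_z|^2\big),\quad v=(\Im z)^2\kappa^2\lambda^2\le\tfrac14,$$

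with $\kappa,\lambda$ taken at $z$. Since $[\mathbf p,\mathbf q]=1$, we have

$$c^2\vartheta=(\Im z)^2|l_z(x)k_z(y)-k_z(x)l_z(y)|^2,\qquad v\,c^2\vartheta\le\nu_x\nu_y.\tag{11}$$

Orthogonality of $k_z$ and $l_z$ then gives $\int c^2(1-\vartheta)\,d\rho(y)=1-\nu_x$.

### C. Passage to the limit

Suppose $\rho_n\to\rho$ vaguely on $(-4,4)$, with no atom of mass $\ge1$. By Eq. (9), $\kappa_n^{\pm1}=O(|\Im z|^{-b})$ in $\Omega$ for some integer $b$, uniformly in $n$. The maximum principle for $(T^2-z^2)^bk_z$, with $T<3$, makes $\kappa_n$ locally bounded in $\Omega$. So is $\mathbf p_n$, because $[\mathbf p_n(z),\mathbf p_n(\pm i)]=(z\mp i)K_n(z,\pm i)$. Along a subsequence, $\mathbf p_n$ converges in $\Omega$ and, by Eq. (6a), $\mathbf q_n$ converges in $\Omega\setminus\mathbb R$.

The limit $\kappa$ has no real zero. Indeed, $y|G(x+iy)|\to\rho(\{x\})<1$, so Eq. (10) bounds $\kappa(x+iy)$ below by a multiple of $y^\gamma$ with $\gamma<1$. A zero at $x$ of the smooth nonnegative function $\kappa^2$ would force $\kappa(x+iy)=O(y)$.

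Thus $c_n$ converges locally uniformly on $(-3,3)^2$. The same argument works with $3$ replaced by any number between $3$ and $4$, which proves the claim made in the Introduction. Moreover $\mathbf q_n=O(1/|\Im z|)$ locally, so Eqs. (6)–(11) pass to the limit.

From now on, integrals against $\rho$ run over $I$, and $\mathsf K$ acts in $L^2(I,\rho)$, where $0\le\mathsf K\le1$. The identity following Eq. (11) gives, in the limit,

$$\omega_x:=1-\int c^2\,d\rho(y)\ge0,\qquad \mu_x:=\omega_x+\int c^2\vartheta\,d\rho(y)\ge\nu_x.\tag{12}$$

We dilate $\mathsf K$ to the projection

$$\Pi=\begin{pmatrix}\mathsf K&\sqrt{\mathsf K-\mathsf K^2}\\ \sqrt{\mathsf K-\mathsf K^2}&1-\mathsf K\end{pmatrix}$$

in $L^2(I,\rho)\oplus L^2(I,\rho)$. Functions on $I$ are extended by zero to the second copy of $I$. The inequalities

$$\Big|\int\varphi k_z\,d\rho\Big|\le\kappa(z)\|\Pi\varphi\|,\qquad \Big|\int\varphi\, l_z\,d\rho\Big|\le\lambda(z)\|(1-\Pi)\varphi\|$$

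pass to the limit for $\varphi\in C_c(I)$. Consequently $k_z$ and $l_z$ are the first components of unique vectors in the closures of $\Pi L^2(I,\rho)$ and $(1-\Pi)L^2(I,\rho)$. These vectors have norms at most $\kappa(z)$ and $\lambda(z)$, and we denote them by the same letters.

## III. Two ensembles with a common density

Take two local limits with the same $\rho$. We may assume $\rho(I)>0$. Put $\sigma=\kappa_1/\kappa_2$, and add a constant to one $Q$ so that

$$\sigma(ir)=1.$$

The function $U$ is common to both limits and cancels in Eq. (9). Therefore

$$X(\zeta)\le C|\Im\zeta|^{-4}X(2i),\qquad \zeta\in\Omega\setminus\mathbb R,\tag{13}$$

whenever $X$ is $\sigma^{\pm1}$, $\kappa_j\lambda_{j'}$ or $|k_{j,\zeta}(x)l_{j',\zeta}(x)|$, with $j,j'\in\{1,2\}$.

### A. A positive form

Define

$$(\mathcal Lf)_x=f_x-\int c_1c_2\,f_y\,d\rho(y),\qquad B(f,g)=\int g\,\mathcal Lf\,d\rho,\qquad B(f)=B(f,\bar f).$$

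Because the densities agree,

$$B(f)=\|(1-\Pi_2)f\Pi_1\|_2^2=\|(1-\Pi_1)f\Pi_2\|_2^2.\tag{14}$$

With $D=c_1-c_2$ and $\Sigma=c_1+c_2$, expansion also gives

$$B(f)=\frac12\int|f|^2(\omega_1+\omega_2)\,d\rho+\frac18\iint\big(D^2|f_x+f_y|^2+\Sigma^2|f_x-f_y|^2\big)\,d\rho\,d\rho.\tag{15}$$

Suppose $(z-x)f_x$ is real. The sine of the angle between $1/(z-x)$ and $1/(z-y)$ is $\sqrt\vartheta$, so

$$|f_x\pm f_y|^2\ge|f_x|^2\vartheta,\qquad \int|f|^2(\mu_1+\mu_2)\,d\rho\le4B(f).\tag{16}$$

For $\varphi\in L^2(I,\rho)$, the function $\Pi_1\varphi$ equals $u/\kappa_1$ on $I$, where $u(\zeta)=\int k_{1,\zeta}\varphi\,d\rho$ is holomorphic. Apply Eq. (7) for the second limit to $Fu$, and also to $F(\zeta)k_{1,\zeta}(x)$. For admissible $F$ we get

$$(1-\Pi_2)F\sigma\Pi_1=m_F[l_{2,\zeta}\otimes k_{1,\zeta}],\qquad \mathcal L(F\sigma)=m_F[l_{2,\zeta}k_{1,\zeta}].\tag{17}$$

Here $l\otimes k$ is the operator with kernel $l(x)k(y)$. Exchanging the indices replaces $\sigma$ by $1/\sigma$.

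### B. A maximum principle

Put $\alpha=(\kappa_1\lambda_2)(2i)$ and $\beta=(\kappa_2\lambda_1)(2i)$. We claim that

$$\alpha\max_I(\eta/\sigma)\le C,\qquad \beta\max_I(\eta\sigma)\le C,\qquad \alpha,\beta\le C.\tag{18}$$

By symmetry it suffices to treat $\alpha$, and we may suppose $\alpha>0$. In this subsection $\vartheta,\nu_j,v_j$ refer to the point $2i$. The function $k_{2,2i}$ has no real zero, so $\nu_2>0$ on $I$.

Let $g=\eta/\sigma$ attain its maximum $g_*$ at $x_0\in I$. Equations (12)–(14), (16) and (17), applied to $g/(2i-x)$, give

$$\int g^2(\nu_1+\nu_2)\,d\rho\le C\beta^2\le Cv_j/\alpha^2,\qquad j=1,2,$$

where we used $16\alpha^2\beta^2=v_1v_2$. In particular both $v_j$ are positive.

If $\alpha g_*$ exceeds a large absolute constant, the set $E=\{g>g_*/2\}$ therefore satisfies $\int_E\nu_j\,d\rho\le v_j/2$. By Eq. (11), $\int_Ec_j^2\vartheta\,d\rho(y)\le\nu_j/2$. Using Eq. (12), we find at the point $x_0$ that

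$$\mathcal Lg\ge\frac12\sum_j\Big(g_*\omega_j+\int c_j^2\,(g_*-g_y)\,d\rho(y)\Big)\ge\frac{g_*}8(\nu_1+\nu_2).$$

On the other hand, Eqs. (13) and (17) give

$$|\mathcal Lg|\le C|l_{1,2i}\,k_{2,2i}|\le C(\nu_1+\nu_2)/\alpha.$$

Hence $\alpha g_*\le C$.

Next let $z=ir$ and $u=K_2(\cdot,\bar z)$. The first of Eqs. (7), with $F=\eta u/(z-x)$, gives

$$\int g\,k_{2,\bar z}k_{1,z}\,d\rho=\eta(z)\kappa_2(z)^2+\frac1{2\pi i}\int_{|\zeta|=1}\frac{\eta u\,[\mathbf p_1(z),\mathbf q_1(\zeta)]}{z-\zeta}\,d\zeta.$$

Divide by $\kappa_1(z)\kappa_2(z)=\kappa_2(z)^2$ and use Eqs. (8) and (13). Since $\eta(z)\ge1$, we obtain $1\le g_*+C/\sigma(2i)$. Equation (6c) gives $\alpha\le\sigma(2i)$, so the right side is at most $C/\alpha$. This proves Eq. (18).

### C. Reduction to residues

Put

$$S(\zeta,\xi)=[\mathbf p_2(\xi),\mathbf q_2(\zeta)]\,[\mathbf p_1(\zeta),\mathbf q_1(\xi)],\qquad M(\zeta,\xi)=\frac{S(\zeta,\xi)-1}{(\zeta-\xi)^2}.$$

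At $\xi=\zeta$ we have $S=1$ and $\partial_\xi S=G-G=0$, so $M$ is regular there. Equations (8) and (13) give $|S|\le C|\Im\zeta\,\Im\xi|^{-5}$. Using the maximum principle in the disc $|\xi-\zeta|\le|\Im\zeta|/4$, we get

$$|M(\zeta,\xi)|\le C|\Im\zeta\,\Im\xi|^{-7},\qquad |\zeta|,|\xi|\le2.\tag{19}$$

Let $a_\zeta^+(g)=\int g\,l_{2,\zeta}k_{1,\zeta}\,d\rho$, and define $a_\zeta^-$ by exchanging the indices. By Eqs. (13), (14) and (18),

$$|a_\zeta^\pm(g)|\le C|\Im\zeta|^{-4}B(g)^{1/2}.\tag{20}$$

For signs $\epsilon,\epsilon'$ and admissible $F,H$ we have

$$B(F\sigma^\epsilon,g)=m_F[a^\epsilon_\zeta(g)],\qquad a^\epsilon_\zeta(H\sigma^{\epsilon'})=m_H[M_{\epsilon\epsilon'}(\zeta,\cdot)],\tag{21}$$

where $M_{++}=K_1L_2$, $M_{--}=K_2L_1$ and $M_{+-}(\zeta,\xi)=M_{-+}(\xi,\zeta)=M(\zeta,\xi)$.

The first identity is Eq. (17). For equal signs, the second is the last of Eqs. (7). For signs $+-$, apply the first of Eqs. (7) to $H(x)[\mathbf p_2(x),\mathbf q_2(\zeta)]/(\zeta-x)^2$. This gives the contour integral of $HS/(\zeta-\xi)^2$. The integral of $H/(\zeta-\xi)^2$ over the same contour vanishes, and subtracting it removes the pole at $\zeta$. Points $\zeta$ on the unit circle or at a pole of $H$ are covered by continuity. The signs $-+$ follow by symmetry.

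Now let $f=F_+\sigma+F_-/\sigma$ and $g=H_+\sigma+H_-/\sigma$, where $F_\pm,H_\pm$ are admissible and bounded by $\delta|\eta|$ on the unit circle. Equation (21) writes $B(f,g)$ as a double contour integral. Denote by $B^\bullet(f,g)$ the part in which both variables encircle poles.

The remainder is the part with the first variable on the unit circle, plus the part with the second variable there, minus the part with both there. The first two are bounded by Eq. (20), and the last by Eqs. (13), (18) and (19). We arrive at

$$|B(f,g)-B^\bullet(f,g)|\le C\delta\,\big(B(f)^{1/2}+B(g)^{1/2}+\delta\big).\tag{22}$$

## IV. Two-point kernel

From now on $z=ir$, and

$$F=\frac{r\eta}{z-x},\qquad \phi=\frac{r^2\eta^2}{r^2+x^2},\qquad t=\sigma-\frac1\sigma,\qquad f=Ft.$$

On $I$ we have $\phi=|F|^2\le1$. At the point $z$ we have $\kappa_1=\kappa_2$, so Eq. (6c) gives

$$M_{++}(z,\bar z)=\frac{1-|h_2|^2}{4r^2},\quad M_{--}(z,\bar z)=\frac{1-|h_1|^2}{4r^2},\quad M(z,\bar z)=\frac{1-h_2\bar h_1}{4r^2}.$$

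The pole contributes $r\eta(z)\Phi(z)$ to $m_F[\Phi]$. Consequently

$$B^\bullet(f,\bar f)=-\tfrac14\eta(z)^2|h_1-h_2|^2.$$

The residue part of a nonnegative quantity is thus nonpositive. Equation (22), with $\delta=Cr$, forces both to be small:

$$B(f)+|h_1-h_2|^2\le Cr^2.\tag{23}$$

Next apply Eq. (22) to $\phi\sigma$ and $\phi/\sigma$, with $\delta=Cr^2$. The poles contribute $\frac i2r\eta(z)^2(\Phi(z)-\Phi(\bar z))$ to $m_\phi[\Phi]$. Equations (6c), (13), (17) and (18) give $B(\phi\sigma^{\pm1})\le C$. Hence

$$B(\phi\sigma,\phi/\sigma)=\tfrac12r^2\eta(z)^4\,\Re\{M(z,\bar z)-M(z,z)\}+O(r^2).\tag{24}$$

The same formula holds when the $j$th limit is paired with itself, in which case $\sigma=1$. Denote the corresponding kernels by $S_j$ and $M_j$. The identity $S(\zeta,\xi)S(\xi,\zeta)=S_1S_2$ implies $2M(z,z)=M_1(z,z)+M_2(z,z)$.

Subtract the two self-paired formulas from twice Eq. (24), and put $\Delta=\frac12\log(\sigma_x/\sigma_y)$. The result is

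$$\iint\big(D^2\cosh^2\Delta-\Sigma^2\sinh^2\Delta\big)\phi_x\phi_y\,d\rho\,d\rho=\tfrac18\eta(z)^4|h_1-h_2|^2+O(r^2)=O(r^2).\tag{25}$$

To control the negative term we use

$$\phi_x\phi_y(t_x\pm t_y)^2\le C|f_x\pm f_y|^2.\tag{26}$$

Indeed, with $\tau=\eta t$ we have

$$\eta_x\eta_y|t_x\pm t_y|\le|\tau_x\pm\tau_y|+C|\tau_y||x-y|.$$

Multiply by $r^2/(|z-x||z-y|)$. The first term becomes at most $|f_x\pm f_y|$, as one sees from the imaginary part of $(z-y)\tau_x\pm(z-x)\tau_y$. The second becomes at most $C|f_y|\sqrt\vartheta$, to which Eq. (16) applies.

Since $4|\sinh\Delta|\le|t_x-t_y|$, Eqs. (15), (23) and (26) bound the negative term in Eq. (25) by $Cr^2$. Therefore

$$\iint D^2\cosh^2\Delta\;\phi_x\phi_y\,d\rho\,d\rho\le Cr^2.\tag{27}$$

As $\phi\ge1/C$ on $J$, this proves Eq. (4).

We shall need one more consequence. Combine Eqs. (15), (23), (26) and (27) with $(t_x-t_y)^2\le(t_x+t_y)^2+16\cosh^2\Delta$ and $2c_j^2\le D^2+\Sigma^2$. This gives

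$$\iint c_j^2\,(t_x-t_y)^2\phi_x\phi_y\,d\rho\,d\rho\le Cr^2,\qquad j=1,2.\tag{28}$$

## V. Joint distribution of the eigenvalues

We pass to total variation in two steps. First we deform both weights until they agree near $J$. Then we compare the deformed kernels in trace norm.

### A. Distances between determinantal processes

For trace-class positive contractions $A,A'$ in $L^2(J,\rho)$, let $d(A,A')$ be the total variation distance between their determinantal processes. If $A\le A'$, the processes can be coupled so that the first is contained in the second [13]. In that case $d(A,A')\le\mathrm{Tr}(A'-A)$. It follows that always

$$d(A,A')\le\|A-A'\|_1.\tag{29}$$

To see this, multiply both operators by $1-\varepsilon$. Join them by small steps that alternately add a fraction of the positive part of their difference and subtract the same fraction of its negative part. Then let $\varepsilon\to0$.

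Next suppose that $\mathrm{Ran}\,\Pi'$ is the graph of a Hilbert–Schmidt map $T:\mathrm{Ran}\,\Pi\to\ker\Pi$. Then

$$\|\Pi-\Pi'\|_2\le\sqrt2\,\|T\|_2,\qquad d(1_J\Pi1_J,\,1_J\Pi'1_J)\le\|T\|_2.\tag{30}$$

Choose an orthonormal basis $e_i$ of $\mathrm{Ran}\,\Pi$ for which the $Te_i$ are orthogonal. The normalized vectors $e_i+Te_i$ form an orthonormal basis of $\mathrm{Ran}\,\Pi'$, which gives the first bound. The Slater determinants of the first $n$ vectors of the two bases have squared overlap

$$\prod_{i\le n}(1+\|Te_i\|^2)^{-1}\ge1-\|T\|_2^2.$$

Their squared moduli are thus within $\|T\|_2$ in total variation. Restrict to $J$ and let $n\to\infty$, using Eq. (29).

### B. Equalizing the weights

Let $\theta=\min\{1,\phi/\phi(2r)\}$. Then $\theta=1$ on $[-2r,2r]$, and $\phi\le\theta\le C\phi$. Put

$$\psi_1=\theta\,(\sigma-1)_+,\qquad \psi_2=\theta\,(1/\sigma-1)_+,\qquad \gamma_j=1+\psi_j.$$

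Let $\Pi_j'$ be the projection onto $\gamma_j\mathrm{Ran}\,\Pi_j$. This is the usual multiplicative deformation of a determinantal process [14].

The quantities $(\sigma^{\pm1}-1)_+$ are $1$-Lipschitz functions of $t$ vanishing at $t=0$. Also $|F_x-F_y|\le C\sqrt\vartheta$. Hence $\psi_j\le C|f|$ and, when $\phi_y\le\phi_x$,

$$|\psi_j(x)-\psi_j(y)|\le|\theta_x-\theta_y||t_x|+\theta_y|t_x-t_y|\le C|f_x|\sqrt\vartheta+C\sqrt{\phi_x\phi_y}\,|t_x-t_y|.$$

Equations (16), (23) and (28) now give

$$\|(1-\Pi_j)\gamma_j\Pi_j\|_2^2=\int\psi_j^2\omega_j\,d\rho+\frac12\iint c_j^2\,(\psi_j(x)-\psi_j(y))^2\,d\rho\,d\rho\le Cr^2.$$

The range of $\Pi_j'$ is the graph of $(1-\Pi_j)\gamma_j\Pi_j(\Pi_j\gamma_j\Pi_j)^{-1}$, and $\gamma_j\ge1$. By Eq. (30),

$$\|\Pi_j-\Pi_j'\|_2+d(1_J\Pi_j1_J,\,1_J\Pi_j'1_J)\le Cr.\tag{31}$$

Together with Eq. (4), this shows that $W=1_J(\Pi_1'-\Pi_2')1_J$ satisfies $\|W\|_2\le Cr$.

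### C. Trace norm

The function $\tilde\sigma=\sigma\gamma_2/\gamma_1$ lies between $1$ and $\sigma$, and $\theta\le\tilde\sigma\le1/\theta$. Thus $\Theta=\phi(\tilde\sigma-1)$ is supported in $E=I\setminus[-2r,2r]$ and satisfies $|\Theta|\le\min\{1,|f|\}$.

From the definition of $\Pi_j'$,

$$Z:=(1-\Pi_2')\phi\tilde\sigma\,\Pi_1'=(1-\Pi_2')\gamma_2\,\{(1-\Pi_2)\phi\sigma\Pi_1\}\,\gamma_1^{-1}\Pi_1'.$$

Insert Eq. (17). The poles give an operator of rank at most two. The unit circle gives one of trace norm at most $Cr^2\alpha\max\gamma_2$, which is $O(r^2)$ by Eq. (18). Furthermore,

$$1_J(1-\Pi_2')\phi\,\Pi_1'1_J=1_JZ1_J+(1_J\Pi_2'1_E)(\Theta\,\Pi_1'1_J).\tag{32}$$

On $E\times J$ we have $\vartheta\ge1/10$. Equation (11) then gives $\|1_J\Pi_21_E\|_2\le C$, and Eqs. (16) and (23) give $\|\Theta\,\Pi_11_J\|_2\le Cr$. By Eq. (31) and $|\Theta|\le1$, both bounds hold for the primed projections as well. So the left side of Eq. (32) is within $Cr$, in trace norm, of an operator of rank at most two. The same is true with the indices exchanged.

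Now

$$\phi\,\Pi_1'-\Pi_2'\phi=(1-\Pi_2')\phi\,\Pi_1'-\{(1-\Pi_1')\phi\,\Pi_2'\}^*.$$

Compressing to $J$ and adding the adjoint, we find that $Y=\phi W+W\phi$ is within $Cr$ in trace norm of an operator of rank at most eight. Since $\|Y\|_2\le Cr$, it follows that $\|Y\|_1\le Cr$. Finally, $\phi\ge1/C$ on $J$, so

$$\|W\|_1=\Big\|\int_0^\infty e^{-s\phi}\,Y\,e^{-s\phi}\,ds\Big\|_1\le Cr.$$

Equations (29) and (31) now yield Eq. (5), and the Theorem is proved.

## VI. Sharpness and the soft edge

**Sharpness.** Take even probability measures $w_{\rm in}$ on $[-r,r]$ and $w_{\rm out}$ on $\{R\le|x|\le2R\}$, for instance the uniform ones. Let their variances be $s_1^2$ and $s_2^2$, and put $b=s_1/s_2$. In the uniform case $b$ is a constant multiple of $r/R$.

Consider $N=2$ with weight $w_{\rm in}+bw_{\rm out}$. The probabilities of finding two, one or no eigenvalues in $J$ are proportional to $s_1^2$, $b(s_1^2+s_2^2)$ and $b^2s_2^2=s_1^2$. Hence $\rho(J)=1$. The ensemble with $N=1$ and weight $\rho|_J$ has the same density on $(-R,R)$, but always has exactly one eigenvalue in $J$. Therefore

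$$d_{\rm TV}\ge\frac{2b}{(1+b)^2}.$$

The right side also equals $\iint_{J\times J}(1-c^2)\,d\rho\,d\rho$ for the first ensemble, while $c\equiv1$ for the second. Since $1-c^2\le2|1-c|$, the order $r/R$ is optimal in Eq. (4) too.

**Freedom outside the window.** Every compactly supported atomless $\rho$ of positive integer mass $N$ is the density of an ensemble. This is Tyler's construction [15]. With $\mathbf x=(1,x,\dots,x^{N-1})$, minimize $\int\log(\mathbf x^TA\mathbf x)\,d\rho$ over positive definite $A$ of determinant one.

By compactness, there is $\delta>0$ with $\rho\{|\mathbf u\cdot\mathbf x|<\delta\}\le1/2$ for all unit vectors $\mathbf u$. The functional is thus at least $\frac N2\log\|A\|$ minus a constant, and a minimizer exists. Its Euler equation says that $w=\rho/(\mathbf x^TA\mathbf x)$ has Gram matrix $A^{-1}$, and hence density $\rho$.

In particular, an ensemble of finite size can have density exactly $\nu_{\rm GUE}$ on $(-R,R)$. Its kernel has finite rank, so no finite window determines the Airy kernel exactly.

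**Soft edge.** The Airy process is a local limit of GUE on every window. Take any sequence of ensembles, with any centering and scaling, whose densities converge vaguely to $\nu_{\rm GUE}$ on $(-R,R)$. By the Theorem, every subsequential limit satisfies

$$\|K_{\rm soft}-K_{\rm GUE}\|_{L^2(J\times J)}+d_{\rm TV}(\mathbb P^J_{\rm soft},\mathbb P^J_{\rm GUE})\le C\,\frac rR,\qquad r\le\frac R{16},\tag{33}$$

where $K_{\rm soft}(s,s')=c(s,s')\sqrt{\nu_{\rm GUE}(s)\nu_{\rm GUE}(s')}$.

Suppose further that $R\ge2$ and that, for every $s>-R$, the mean number of scaled eigenvalues above $s$ tends to $n(s)=\int_s^\infty\nu_{\rm GUE}$. Let $F_2$ be the Tracy–Widom distribution, so that $F_2(s)\le e^{-n(s)}$. Take $r$ to be a large constant multiple of $(\log R)^{2/3}$. Then $n(r)$ and $F_2(-r)$ are $O(1/R)$, and Eq. (33) gives, for every real $s$,

$$\limsup\,\big|\mathbb P(s_{\max}\le s)-F_2(s)\big|\le C\,\frac{(\log R)^{2/3}}R.\tag{34}$$

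If this choice of $r$ exceeds $R/16$, then $R$ is bounded and Eq. (34) is trivial.

## VII. Concluding remarks

We have shown that, for unitary symmetry, the density of states on a window determines the eigenvalue statistics on a smaller concentric window, with an error at most proportional to the ratio of their lengths. No smoothness or monotonicity of the confinement is used.

Because the constant is absolute, the result also covers windows containing many levels. For example, suppose an ensemble has constant density on an interval holding $n$ eigenvalues on average. On the concentric interval holding $k$ of them, it is then within $Ck/n$ of the sine process in total variation.

Three matters are not settled here. The densities are assumed to agree exactly or in the limit, and we give no rate in terms of their mismatch. The order $r/R$ is shown to be optimal over all densities, but not for $\nu_{\rm GUE}$ in particular. Finally, the proof relies on the determinantal structure and does not cover orthogonal or symplectic symmetry.
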